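# Sub-gradient Method When Almost Every Measurement Is an Outlier: Sharp Threshold, Spurious Minima, and Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-gradient method (SubGM) with small initialization can recover a $d\times d$ positive semidefinite matrix of rank $r$ from Gaussian measurements even when the fraction $p$ of outliers is close to one. We determine how many measurements it needs as $p\to1$. For outliers drawn from a fixed distribution with bounded density, the threshold is
$$m=\frac{\pi}{2}\cdot\frac{dr}{(1-p)^2},$$
whatever the condition number and the search rank. Nuclear norm regularization needs at least three times as many measurements, for every choice of its weight. For outliers of arbitrary size and a ground truth with equal nonzero eigenvalues, SubGM succeeds above $3/2$ times this threshold. Global minimization of its own loss can fail up to twice the threshold, even when the true rank is supplied. These transitions occur where Sign-RIP, the standard condition for analyzing SubGM, is false. We replace it with a shifted version, which turns SubGM into a matrix denoising flow whose noise level is set by its own error.

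## 1 Introduction

Robust matrix recovery asks for a positive semidefinite matrix $X^\star\in\mathbb R^{d\times d}$ of rank $r$, given measurements
$$y_i=\langle A_i,X^\star\rangle+s_i,\qquad i=1,\dots,m.$$
A fraction $p$ of the noise values $s_i$ are nonzero, and their size is unrestricted. A standard formulation is
$$\min_{U\in\mathbb R^{d\times r'}}f(UU^\top),\qquad f(X)=\frac1m\sum_{i=1}^m|\langle A_i,X\rangle-y_i|,\tag{1}$$
where $r'\ge r$ is the search rank.

Ma and Fattahi [1] analyzed SubGM on (1) with Gaussian $A_i$ and noise independent of them. They proved that, from a small initial point, it recovers $X^\star$ with $\tilde O(\kappa^4dr^2/(1-p)^2)$ measurements, where $\kappa$ is the condition number. Their result allows every $p<1$. It also covers search ranks so large that the global minimizers of (1) overfit.

We ask the following question. *As the clean measurements become rare, at exactly what sample size does SubGM start to work? Does this happen before or after its own loss, given the true rank, identifies $X^\star$?* Both sample sizes turn out to be of order $dr/(1-p)^2$, as is that of convex relaxation. The comparison therefore depends on the leading constants. We write
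$$m\sim\gamma\cdot\frac{\pi d}{4(1-p)^2}$$
and call $\gamma$ the *sampling ratio*.

### 1.1 Effect of a Vanishing Clean Fraction

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero eigenvalues of $X^\star$. Three properties, made precise later, explain our results.

**Property 1: The outliers act as one fixed random matrix.** Up to negligible terms, SubGM performs gradient descent toward $X^\star+\xi J$. Here $J$ is a fixed normalized Wigner matrix, and $\xi$ is at most the current error divided by $\sqrt\gamma$.

**Property 2: The error sets the next noise level.** The rank-$r$ approximation of $X^\star+\xi J$ has squared error $\xi^2\sum_i(2+3\xi^2/\sigma_i^2)$. The feedback between error and noise contracts when this sum is less than $\gamma$.

**Property 3: Small initialization keeps the feedback stable.** At the origin the error is $\|X^\star\|_F$. Learning the $i$th component does not raise it as long as $\sigma_i\ge\sqrt3\,\xi$. This keeps SubGM away from distant points where the loss is lower than at $X^\star$.

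### 1.2 Summary of Results

Throughout, the rank and spectrum are fixed, $d\to\infty$, and $p\to1$ arbitrarily slowly.

**Theorem 1 (Sharp Threshold; Informal).** *Suppose that the outliers are drawn from a fixed distribution with bounded density. If $\gamma>2r$, then SubGM reaches accuracy $\varepsilon$ in $O(\log(d/\varepsilon))$ iterations, for every search rank, from a small spectral or random initial point. If $\gamma<2r$, then SubGM cannot stay near $X^\star$, whatever its initial point.*

**Theorem 2 (Arbitrary Outliers; Informal).** *Suppose that $\gamma>3\|X^\star\|_F^2/\sigma_r^2$. Then the same convergence holds for every noise vector independent of the measurement matrices. For equal eigenvalues the condition is $\gamma>3r$.*

Table 1 compares SubGM with other ways of using the $\ell_1$-loss. For example, take $r'=r=1$, $3<\gamma<4$, and large outliers. Then SubGM recovers $X^\star$, while the error of every global minimizer of (1) tends to infinity.

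| Procedure | Outliers | Result |
|---|---|---|
| **SubGM, any $r'$** | fixed distribution | **succeeds if $\gamma>2r$, fails if $\gamma<2r$** |
| **SubGM, any $r'$** | arbitrary | **succeeds if $\gamma>3r$** † |
| Global minimization of (1) | arbitrary | fails if $\gamma<4r'-2r$ |
| Global minimization of (1) | large | fails if $\gamma<4r'$ |
| Any local minimizer of (1), $r'=r$ | large | can fail if $\gamma<5r$ † |
| $\ell_1$-loss with nuclear norm penalty | arbitrary | fails if $\gamma<6r$ |

*Table 1: Sampling ratios for recovery (Theorems 4–6). Rows marked † assume $\sigma_1=\sigma_r$.*

## 2 Related Work

**Trajectory analysis.** Li et al. [2] proved local linear convergence of SubGM for $r'=r$, and Ding et al. [3] treated over-estimated ranks. The closest work is [1], from which we take the algorithm, the scaling function, and the signal-residual decomposition. For the $\ell_2$-loss, Stöger and Soltanolkotabi [4] showed that a small random initial point first undergoes a power iteration, an idea we also use. Stöger and Zhu [5] obtained a sample size linear in $r$. All of these bounds have unspecified constants. Our local phase is the classical argument for geometric step-sizes on sharp functions [6, 2].

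**Landscape and convex relaxation.** Ma and Fattahi [7] showed that the ground truth is a strict saddle when $dr\lesssim m\lesssim dr'$. That effect comes from surplus rank, whereas the gap in Table 1 is already present at $r'=r$. Precise phase transitions for convex recovery under sparse corruption are known [8, 9]. The last row of Table 1 belongs to that theory, and we include a short proof for comparison. We know of no earlier sharp threshold for SubGM on (1).

**Matrix denoising.** Gavish and Donoho [10] computed the worst-case risks $2r$, $3r$, $5r$, and $6r$ of optimal shrinkage, optimal hard thresholding, truncated SVD, and soft thresholding. The risk formula in Property 2 and the constant $\sqrt3$ in Property 3 appear in their work. Donoho, Gavish, and Montanari [11] linked the soft thresholding risk to nuclear norm recovery. Table 1 shows all four numbers arising in robust recovery. Our main task is to control a nonconvex trajectory whose noise level keeps changing, so that equilibrium formulas do not apply.

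## Notations

The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The $j$th singular value of $U$ is $\sigma_j(U)$, and $\mathrm{Sign}(0)=[-1,1]$. Constants $c,C>0$ may depend on the spectrum of $X^\star$, on $\gamma$, and on the number $\xi_\star$ defined in Section 5. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. "With high probability" (w.h.p.) means with probability tending to one. We write $X_t=U_tU_t^\top$ and $\Delta_t=X_t-X^\star$.

## 3 Our Framework

The following assumption holds in the rest of the paper.

**Assumption 1.** The instances are indexed by $d\to\infty$. The eigenvalues $\sigma_1,\dots,\sigma_r$ are fixed, and $r\le r'\le d$. The matrices $A_i$ have i.i.d. standard Gaussian entries. The matrix $X^\star$ and the vector $s$ are deterministic, and $s$ has exactly $qm$ zero entries, where $q=1-p$. Finally,
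$$q\to0,\qquad q\gtrsim 1/d,\qquad \frac{4q^2m}{\pi d}\to\gamma\in(0,\infty).$$

Random noise is handled by conditioning. Since $q$ may decay arbitrarily slowly, the regime $m\ll d^2$ is included. We replace each $A_i$ by its symmetric part, which changes no measurement. Define
$$\mathcal Q(\Delta)=\frac1m\sum_i\mathrm{Sign}(\langle A_i,\Delta\rangle-s_i)A_i,\qquad W=\frac1m\sum_{s_i\ne0}\mathrm{Sign}(s_i)A_i,$$
$$\varphi(\tau)=\sqrt{\frac2\pi}\,\frac1m\sum_ie^{-s_i^2/2\tau^2},\qquad \omega=\sqrt{\frac{pd}{2m}},\qquad \Xi(\tau)=\frac{\omega\tau}{\varphi(\tau)}.$$
The function $\varphi$ is nondecreasing, and
$$\varphi(\tau)\ge\sqrt{2/\pi}\,q=(\sqrt\gamma+o(1))\,\omega,\qquad\text{so}\qquad \Xi(\tau)\le(1+o(1))\,\tau/\sqrt\gamma.\tag{2}$$
We call $\Xi(\tau)$ the *effective noise level* at error $\tau$.

### 3.1 Failure of Sign-RIP near the Threshold

Sign-RIP [1] requires each $Q\in\mathcal Q(\Delta)$ to be close to $\varphi(\tau)\Delta/\tau$, where $\tau=\|\Delta\|_F$, when tested against matrices of rank $4r$. For large outliers, the difference between the two is essentially $-W$. Its relative size in that test is $4\sqrt{r/\gamma}+o(1)$, which exceeds one whenever $\gamma<16r$. Thus $W$ cannot be treated as an error term.

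### 3.2 Shifted Sign-RIP

Once $W$ is removed, the remaining deviation vanishes. Splitting the $\ell_1$-loss into a linear term and a convex remainder is classical in regression [12]. We need this splitting uniformly over scales and over low-rank matrices.

**Theorem 3 (Shifted Sign-RIP).** *Fix $k$. W.h.p., the following holds for every symmetric $\Delta$ with $\tau=\|\Delta\|_F\in[e^{-d},d]$ that lies within nuclear distance $q^2\tau$ of a symmetric matrix of rank at most $k$:*
$$\Big|f(X^\star+\Delta)-f(X^\star)+\langle W,\Delta\rangle-\int_0^\tau\varphi\Big|\le q^{2/5}\tau\varphi(\tau),\tag{3}$$
$$\Big\|Q+W-\varphi(\tau)\frac\Delta\tau\Big\|\le Cq^{1/5}\log(1/q)\,\varphi(\tau)\qquad\text{for all }Q\in\mathcal Q(\Delta).\tag{4}$$

The proof is in Appendix B.

### 3.3 Step-size and Initial Point

We study the iteration
$$U_{t+1}=U_t-\eta_t\frac{Q_t}{\|Q_t\|}U_t,\qquad Q_t\in\mathcal Q(\Delta_t),\tag{5}$$
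with $U_{t+1}=U_t$ if $Q_t=0$. Our convergence result uses $\eta_t=\eta\rho^{\max(t-T,0)}$. This is the normalized geometric step-size of [1], with the decay postponed until iteration $T$.

The initial point is $U_0=\alpha B$ with $\|B\|=1$. We allow two choices of $B$, up to normalization:

- an independent $d\times r'$ standard Gaussian matrix;
- the spectral choice of [1], in which $BB^\top$ keeps the positive parts of the $r'$ largest eigenvalues of $\sum_i\mathrm{Sign}(y_i)A_i$.

### 3.4 Signal-residual Decomposition along Paths

In a suitable basis, $W$ is close to a matrix with nonnegative entries. This allows comparison arguments. Put $K=\lfloor\sqrt d\rfloor$.

**Lemma 1.** *The $r$ eigenvectors of $X^\star$ extend to an orthonormal basis, determined by $W$, in which $\|W/\omega-J\|=o(1)$ w.h.p. Here $J$ is the adjacency matrix of $r$ disjoint paths with edge weights in $[0,1]$. The $i$th path starts at the $i$th eigenvector, and its first $K+1$ edges have weight one. For $\xi\ge0$, the largest eigenvalue of $X^\star+\xi J$ on that path is at most $\sigma_i+\xi^2/\sigma_i$.*

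We work in this basis and number the vertices of each path $0,1,2,\dots$. Then
$$X^\star=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}0&b^\top\\ b&J_\perp\end{pmatrix},\qquad U=\begin{pmatrix}S\\E\end{pmatrix},$$
where the $i$th column of $b$ is the indicator of vertex $1$ of path $i$. Set $P=SS^\top$, $H=ES^\top P^{-1}$, and $R=EE^\top-HPH^\top\succeq0$. This gives
$$UU^\top=\begin{pmatrix}I\\H\end{pmatrix}P\begin{pmatrix}I\\H\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&R\end{pmatrix},\qquad \sigma_{r+1}(U)^2\le\|R\|.\tag{6}$$

In [1] the matrix $H$ stays small. Here it can be of order one, so we track its profile along the paths. Let $H^\xi$ be the matrix whose $i$th column equals $(\xi/\sigma_i)^k$ at vertex $k$ of path $i$ for $1\le k\le K$, and is zero elsewhere.

## 4 Limiting Dynamics

By (4) and Lemma 1, SubGM is a discretization of
$$\dot X=NX+XN,\qquad N=X^\star-X+\xi(u)J+\mathcal E(u),\tag{7}$$
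where $u$ is time and $\mathcal E$ is small and symmetric. In this section, $\xi$ and $\mathcal E$ are arbitrary piecewise continuous functions. This freedom is what lets us cover all noise vectors.

We begin with one path and one eigenvalue $\sigma$. Its ideal profile $h\in\mathbb R^K$ solves
$$\dot h_k=\xi(h_{k-1}+h_{k+1})-(\sigma+\xi h_1)h_k,\qquad h_0=1,\quad h_{K+1}=0.\tag{8}$$
Let $\mathcal C_\theta=\{h:0\le h_k\le\theta h_{k-1}\text{ for }1\le k\le K\}$.

**Lemma 2 (Profile dynamic).** *Suppose that $0\le\xi(u)\le\theta\sigma$ with $\theta\le1/\sqrt3$.*

1. *The set $\mathcal C_\theta$ is invariant under (8).*
2. *If $h\in\mathcal C_\theta$ and $x$ is supported on vertices $1,2,\dots$ of the path, then $x^\top J_\perp x-x_1\langle h,x\rangle\le2\|x\|^2$.*
3. *Solutions in $\mathcal C_\theta$ satisfy $\sigma+\xi h_1+\dot h_1/\sqrt3\ge2\xi+\sigma/15$.*

The signal grows at rate $\sigma+\xi h_1$, and the residual at rate at most $2\xi$. The first rate can temporarily be the smaller one. Part 3 shows that the deficit is covered by the derivative of a bounded quantity, so the signal grows faster over long intervals.

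**Proposition 1 (Error dynamic).** *Let $c_0=\sigma_r/15$ and $c_1=1/(90+270\sigma_r)$. Fix a sufficiently small $\delta>0$, and let $d$ be large. Consider (7) with $0\le\xi(u)\le\sigma_r/\sqrt3$ and $\|\mathcal E(u)\|\le\delta$. Suppose that at time zero, for some $\xi_0\in[0,\sigma_r/\sqrt3]$,*
$$\|H-H^{\xi_0}\|\le\delta,\quad 0\prec P\preceq\delta I,\quad \|R\|\|P^{-1}\|\le\delta,\quad \Lambda:=\log\|P^{-1}\|\ge\frac{\log d}{c_1}.$$
*Define $u_*$ by $\int_0^{u_*}(4\xi+c_0)=\Lambda$. Then, for all $u\le u_*+c_1\Lambda$:*

1. *$\|R(u)\|\le\delta e^{-c_1\Lambda}$.*
2. *$\|X(u)-X^\star\|_F^2\le\|X^\star\|_F^2+C\delta$.*
3. *If $u_*\le u'\le u$ and $\xi\le\xi'\le\sigma_r/\sqrt3$ on $[u',u]$, then*
$$\|X(u)-X^\star\|_F^2\le\xi'^2\sum_{i=1}^r\Big(2+\frac{3\xi'^2}{\sigma_i^2}\Big)+C\delta+Ce^{-c(u-u')}.$$

*The constants do not depend on $\delta$.*

The proofs of Lemmas 1 and 2 and of Proposition 1 are in Appendix C.

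## 5 Empirical Loss above the Threshold

Proposition 1 brings SubGM to a small neighborhood of the truth. The next result takes over from there. Let $\operatorname{dist}(U)$ be the Frobenius distance from $U$ to the set $\{U^\star\in\mathbb R^{d\times r'}:U^\star U^{\star\top}=X^\star\}$.

**Proposition 2 (Local direction).** *Suppose that $\gamma>2r$. There are constants $\mu,\varrho>0$ such that w.h.p. the following holds for every $\zeta\ge e^{-d/2}$. If $\zeta\le\operatorname{dist}(U)\le\varrho$ and $\sigma_{r+1}(U)\le\zeta/d^2$, then every $Q\in\mathcal Q(UU^\top-X^\star)$ is nonzero and satisfies*
$$\langle QU,U-U^\star\rangle\ge\mu\|Q\|\operatorname{dist}(U),$$
*where $U^\star$ is a nearest true factor.*

The proof is in Appendix D. Our main theorem depends on the outliers only through the number
$$\xi_\star=\limsup_{d\to\infty}\ \sup_{0<\tau\le\|X^\star\|_F}\Xi(\tau).$$

**Theorem 4 (Global Convergence of SubGM).** *Suppose that*
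$$3\xi_\star^2<\sigma_r^2\qquad\text{and}\qquad\gamma>\sum_{i=1}^r\Big(2+\frac{3\xi_\star^2}{\sigma_i^2}\Big).\tag{9}$$
*There are constants $C,\beta,\bar\eta>0$ and $\bar\rho<1$ with the following property. Fix $\eta\in(0,\bar\eta]$ and $\rho\in[\bar\rho,1)$, and let $e^{-d}\le\alpha\le d^{-C}$. W.h.p., there is $T_0\le C\log(1/\alpha)/\eta$ such that every choice $T\in[T_0,\,T_0+\beta\log(1/\alpha)/\eta]$ gives*
$$\|U_tU_t^\top-X^\star\|_F\le C\eta\rho^{t-T}+\alpha^\beta\qquad\text{for all }t\ge T.\tag{10}$$

The proof is in Appendix A.1. Two special cases follow.

**Corollary 1 (Fixed Outlier Distribution).** *Suppose that each measurement is corrupted independently with probability $p$, by a value drawn from a fixed distribution with no atom at zero. Then (10) holds whenever $\gamma>2r$.*

*Proof.* The clean fraction is $(1+o(1))q$ w.h.p. For each fixed $\tau_0>0$, the law of large numbers gives $\varphi(\tau_0)$ a positive limit, while $\omega\to0$. By (2) and the monotonicity of $\varphi$, the supremum defining $\xi_\star$ is at most $\tau_0/\sqrt\gamma+o(1)$. It therefore tends to zero in probability, and Theorem 4 applies with $\xi_\star=0$. $\square$

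**Corollary 2 (Arbitrary Outliers).** *For every noise vector allowed by Assumption 1, (10) holds whenever $\gamma>3\|X^\star\|_F^2/\sigma_r^2$.*

*Proof.* By (2), $\xi_\star^2\le\|X^\star\|_F^2/\gamma<\sigma_r^2/3$. The sum in (9) is then less than $3r<\gamma$. $\square$

**Remark 1.** The time $T$ can be chosen from data. Run the method for each of the $O(\log(1/\alpha)/\eta)$ possible values. Keep the output with the least $\ell_1$-loss on $m'=\sqrt d/q^2=o(m)$ further measurements with the same clean fraction. An output with error $\tau$ has an excess loss with mean in $[\sqrt{2/\pi}\,q\tau,\tau]$ and sub-Gaussian fluctuation $\tau/\sqrt{m'}$. By a union bound, the selected error is within a factor $C/q\lesssim d$ of the best one.

## 6 Empirical Loss below the Thresholds

We first show that the constant in Corollary 1 is optimal.

**Theorem 5 (Failure of SubGM).** *Suppose that $\gamma<2r$. There are constants $c,C$ such that w.h.p. the following holds, with $\varepsilon_0=\min\{c,\ \min_{s_i\ne0}|s_i|/(3d)\}$.*

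1. *No critical point of (1) has error at most $\varepsilon_0$.*
2. *Consider any run of (5). If $\|\Delta_t\|_F\le\varepsilon\le\varepsilon_0$ and $0\le\eta_t\le c$ for all $t_1\le t\le t_2$, then $\sum_{t_1\le t<t_2}\eta_t\le C\varepsilon$.*

In particular, no vanishing, non-summable step-size can make SubGM converge to $X^\star$. The guarantee (10) also fails when $\alpha^\beta=o(\varepsilon_0)$ and $\rho$ is close to one. To see this, let $t_1$ be the last iteration with $\eta_{t_1}\ge\alpha^\beta$. Then (10) would keep the error at $O(\eta_{t_1})$ over steps of total length $\eta_{t_1}/(1-\rho)$. If the outliers have a bounded density, then $\varepsilon_0\ge d^{-8}$ w.h.p., so this applies to all sufficiently small polynomial scales $\alpha$.

The last theorem gives the remaining rows of Table 1.

**Theorem 6 (Landscape and Convex Relaxation).** *Fix $r'\ge r$. Each statement holds w.h.p.*

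1. *If $\gamma<4r'-2r$, then no true factor is a global minimizer of (1).*
2. *If $\gamma<6r$, then for no $w\ge0$ does $X^\star$ minimize $f(X)+w\|X\|_*$, with or without the constraint $X\succeq0$.*

*Suppose in addition that $|s_i|\ge d^2$ for every outlier.*

3. *If $\gamma<4r'$, then for any fixed $\tau$, every global minimizer of (1) has error larger than $\tau$.*
4. *If $\gamma<5r$, $r'=r$, and $\sigma_1=\sigma_r=1$, then (1) has a local minimizer with error larger than $\sqrt5\,\|X^\star\|_F$.*

Both theorems are proved in Appendix A.

## 7 Concluding Remarks

When almost all measurements are corrupted, SubGM behaves as a matrix denoiser whose noise level is set by its own error. For a fixed outlier distribution, it succeeds down to the sample size at which the truth stops being a critical point. For large outliers, it can succeed where its exactly parameterized loss has only distant global minimizers. Two questions remain open.

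**Worst-case constant.** For equal eigenvalues and arbitrary outliers, we place the threshold of SubGM between $2r$ and $3r$ but do not determine it. For unequal eigenvalues, we do not know whether $\|X^\star\|_F^2/\sigma_r^2$ in Corollary 2 can be replaced by $r$.

**Moderate corruption.** How close $p$ must be to one depends on the rank and the spectrum, and in Corollary 1 on the outlier distribution. For moderate $p$, the clean measurements fluctuate on the same scale as $W$, and a different description of the trajectory is needed.

## A Proofs of the Main Theorems

We use two standard facts. First, $m\lesssim d^3$ and each $y_i$ has a bounded density, so w.h.p.
$$\max_i\|A_i\|_F\le2d,\qquad\min_i|y_i|\ge m^{-2}.\tag{11}$$

Second, by [13], $n\ge C_kd$ Gaussian measurements satisfy
$$\tfrac12\|Z\|_F^2\le\frac1n\sum_i\langle A_i,Z\rangle^2\le\tfrac32\|Z\|_F^2$$
w.h.p. for all symmetric $Z$ of rank at most $k$. Hence $f$ is coercive on matrices of bounded rank. Moreover, by spectral decomposition,
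$$\frac1n\sum_i|\langle A_i,Z\rangle|\le2\|Z\|_*\qquad\text{for all symmetric }Z.\tag{12}$$
This applies to all $m$ measurements, and also to the $qm\gg d$ clean ones.

### A.1 Proof of Theorem 4

By (9), we can choose $\bar\xi>\xi_\star$ and $a>\gamma^{-1/2}$ such that
$$3\bar\xi^2<\sigma_r^2,\qquad\vartheta^2:=a^2\sum_i(2+3\bar\xi^2/\sigma_i^2)<1.$$
Since $\varphi$ is nondecreasing, there is a constant $\bar\tau>\|X^\star\|_F$ such that, for large $d$,
$$\Xi(\tau)\le\min(\bar\xi,a\tau)\qquad\text{for }0<\tau\le\bar\tau.\tag{13}$$
We choose small constants $\tau_0$, $\delta$, and $\bar\eta$, in this order. The step-size equals $\eta$ during the first two phases.

**Phase 1: Alignment.** While $\|U_t\|\le d^{-5}$, (11) shows that no residual changes sign. Thus $Q_t=Q_0\in\mathcal Q(-X^\star)$. By (4) and Lemma 1, a positive multiple of $-Q_0$ equals
$$M=X^\star+\xi_0J+o(1),\qquad\xi_0=\Xi(\|X^\star\|_F).$$

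The $r$ columns of $\binom{I}{H^{\xi_0}}$ are orthogonal. They are eigenvectors of $M$ up to $o(1)$, with eigenvalues
$$\sigma_i+\xi_0^2/\sigma_i=2\xi_0+\sigma_i(1-\xi_0/\sigma_i)^2\ge2\xi_0+\sigma_r/6.$$
Since $\|J\|\le2$, the $(r+1)$st eigenvalue of $M$ is at most $2\xi_0+o(1)$. Therefore the matrix $V=\binom{V_1}{V_2}$ of top $r$ eigenvectors satisfies $H_V:=V_2V_1^{-1}=H^{\xi_0}+o(1)$.

Both initializations have $\sigma_r(V^\top B)\ge1/d$ w.h.p. For the spectral one, this singular value is at least a constant. For the Gaussian one, $V^\top B$ contains an $r\times r$ Gaussian matrix divided by $O(\sqrt d)$.

Now $U_t=(I+\eta M/\|M\|)^tU_0$. After $t_0=\lceil C\log d/\eta\rceil$ steps, the spectral gap gives
$$\|(I-VV^\top)U_{t_0}\|\le\sigma_r(V^\top U_{t_0})/d,\qquad\sigma_r(V^\top U_{t_0})\ge\alpha/d.$$
Up to that time $\|U_t\|\le\alpha e^{\eta t_0}\le\sqrt\alpha\le d^{-5}$, by the upper bound on $\alpha$. So the formula for $U_t$ is valid.

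At iteration $t_0$, it follows that $\sigma_r(S)\ge\sigma_r(V^\top U_{t_0})/2$ and $\|E-H_VS\|\le C\sigma_r(S)/d$. We also have
$$H-H_V=(E-H_VS)S^\top P^{-1},\qquad R\preceq(E-H_VS)(E-H_VS)^\top.$$
Hence the initial conditions of Proposition 1 hold, with $\log(1/\alpha)\le\Lambda\le3\log(1/\alpha)$.

**Phase 2: Eigenvalue Learning and Contraction.** Put $\tau_t=\|\Delta_t\|_F$. Call an iteration $t\ge t_0$ *regular* if
$$\tau_0<\tau_t\le\bar\tau\qquad\text{and}\qquad\sigma_{r+1}(U_t)^2\le\alpha^{c_1}.$$
At such an iteration, $\Delta_t$ lies within nuclear distance $d\alpha^{c_1}\le q^2\tau_t$ of a matrix of rank at most $2r$. So (4) gives
$$N_t:=-\frac{\tau_t}{\varphi(\tau_t)}Q_t=X^\star-X_t+\Xi(\tau_t)J+o(1).$$

Set $u_{t_0}=0$ and $u_{t+1}-u_t=\eta/\|N_t\|\ge c\eta$, allowing an infinite interval if $N_t=0$. Interpolate by $U(u_t+v)=(I+vN_t)U_t$. Then
$$\dot U=N_t(I+vN_t)^{-1}U,\qquad\|X(u)-X_t\|_F\le C\eta.$$
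Thus $X(u)$ solves (7) with $\xi(u)=\Xi(\tau_t)$ and $\|\mathcal E\|\le C\eta+o(1)\le\delta$.

Let $t_1\le\infty$ be the first iteration that is not regular. After time $u_{t_1}$, continue (7) with $\xi=0$ and $\mathcal E=0$. Proposition 1 applies to the resulting flow.

We claim that $u_{t_1}\le u_*+c_1\Lambda$. Suppose not. Choose a constant $\ell$ with $e^{-c\ell}\le\delta$, and let
$$e_j=\sup\{\|X(u)-X^\star\|_F:\ u_*+j\ell\le u\le u_*+c_1\Lambda\}.$$
By (13), $\xi\le\min(\bar\xi,ae_j+C\eta)$ on this interval. Part 3 of Proposition 1 then gives
$$e_{j+1}\le\vartheta e_j+C\sqrt\delta.$$
Since $e_0$ is bounded and $\Lambda\to\infty$, there is time to iterate until $e_j\le C\sqrt\delta$. For small $\delta$, this contradicts $\tau_t>\tau_0$ and proves the claim.

Parts 1 and 2 of Proposition 1 therefore hold at time $u_{t_1}$. The only regularity condition that can fail there is the lower bound on the error. Using $u_*\le\Lambda/c_0$, we obtain
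$$t_1\le C\log(1/\alpha)/\eta,\qquad\tau_{t_1}\le\tau_0,\qquad\sigma_{r+1}(U_{t_1})\le\alpha^{c_1/2}.$$

**Phase 3: Local Convergence.** Write $d_t=\operatorname{dist}(U_t)$. Comparison with the true factor $\binom{\Sigma^{1/2}P^{-1/2}S}{0}$ gives, for small $\tau_0$,
$$d_{t_1}^2\le\|P^{1/2}-\Sigma^{1/2}\|_F^2+\|\Delta_{t_1}\|_*\le C\tau_0+o(1)\le\varrho^2.$$

Let $\zeta=\alpha^{c_1/4}$, and suppose that $0\le T-t_1\le c_1\log(1/\alpha)/(8\eta)$. Each step multiplies $\sigma_{r+1}(U_t)$ by at most $1+\eta_t$. Hence, for all $t\ge t_1$,
$$\sigma_{r+1}(U_t)\le e^{\eta/(1-\rho)}\alpha^{3c_1/8}\le\zeta/d^2.$$

Let $G=\sqrt{\operatorname{tr}X^\star}+\varrho$, which bounds $\|U_t\|_F$ while $d_t\le\varrho$. If $\max(\zeta,G^2\eta_t/\mu)\le d_t\le\varrho$, then Proposition 2 gives
$$d_{t+1}^2\le d_t^2-2\mu\eta_td_t+G^2\eta_t^2\le d_t^2-\mu\eta_td_t.$$
For smaller $d_t$, we use $d_{t+1}\le d_t+G\eta_t$. With $C_1=G^2/\mu+G$, the two cases combine to
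$$d_{t+1}\le\max\{d_t-\mu\eta_t/2,\ \zeta+C_1\eta_t\}.\tag{14}$$
In particular, $d_t$ stays below $\varrho$.

If $T-t_1\ge2\varrho/(\mu\eta)$, then (14) gives $d_T\le\zeta+C_1\eta$. Take $\bar\rho=\max\{1/2,\,1-\mu/(4C_1)\}$. Induction in (14) then gives $d_t\le\zeta+2C_1\eta_t$ for all $t\ge T$. Since $\|\Delta_t\|_F\le Cd_t$, the theorem follows with $\beta=c_1/16$. $\square$

### A.2 Proof of Theorem 5

Let $Z$ have bounded rank and norm, and be determined by $W$. It is then independent of the clean measurements. The law of large numbers, (2), and Lemma 1 give, w.h.p.,
$$\frac1m\sum_{s_i=0}|\langle A_i,Z\rangle|-\langle W,Z\rangle=\omega\big(\sqrt\gamma\,\|Z\|_F-\langle J,Z\rangle+o(1)\big).\tag{15}$$
We apply this to $J_0=\begin{pmatrix}0&b^\top\\b&0\end{pmatrix}$, for which $\|J_0\|_F^2=\langle J,J_0\rangle=2r$.

If $\|\Delta\|_F\le\varepsilon_0$, then by (11) no corrupted residual changes sign. Every $Q\in\mathcal Q(\Delta)$ therefore has the form
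$$Q=-W+\frac1m\sum_{s_i=0}z_iA_i,\qquad|z_i|\le1.$$
By (12) and (15), $\|Q\|\le C\omega$ and
$$-\langle Q,J_0\rangle\ge\omega\big(2r-\sqrt{2r\gamma}-o(1)\big)\ge c\|Q\|>0.$$

Let $F=\begin{pmatrix}0&\Sigma^{-1}b^\top\\b\Sigma^{-1}&0\end{pmatrix}$, so that $FX^\star+X^\star F=J_0$ and $\|F\|_*\le C$. For $X=X^\star+\Delta$ and small $\varepsilon_0$, we obtain
$$-\langle Q,FX+XF\rangle\ge c\|Q\|/2.$$
This excludes $QU=0$ and proves part 1. For a step of (5) with small $\eta_t$, it gives
$$\langle F,X_{t+1}-X_t\rangle\ge c\eta_t/2-C\eta_t^2\ge c\eta_t/4.$$
Summing over $t$ and using $|\langle F,X_{t_2}-X_{t_1}\rangle|\le C\varepsilon$ proves part 2. $\square$

### A.3 Proof of Theorem 6

For fixed $k$, take $k$ disjoint segments of length $\lfloor K/k\rfloor$ among vertices $1,\dots,K$ of the first path. Let $\Pi_k$ project onto the span of their indicators, and set $\Pi_0=0$. Then $\Pi_kX^\star=0$ and $\langle J,\Pi_k\rangle=2k-o(1)$.

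The left side of (15) is the directional derivative of $f$ at $X^\star$ along $Z$. Suppose that $Z=J_0+\operatorname{diag}(Z_1,Z_2)$ with $Z_2\succeq0$. Substituting $P=\Sigma+vZ_1$, $H=vb\Sigma^{-1}$, and $R=vZ_2$ in (6) gives a positive semidefinite curve $X^\star+vZ+O(v^2)$ for small $v>0$. Its rank is $r+\operatorname{rank}Z_2$.

**Part 1.** Take $Z=J_0+2\Pi_{r'-r}$. Then $\|Z\|_F^2=4r'-2r$ and $\langle J,Z\rangle=4r'-2r-o(1)$. So (15) is negative, and the loss decreases along a curve of rank $r'$.

**Part 2.** Take $Z=J_0+(2r/k)\Pi_k-2\operatorname{diag}(I_r,0)$. Then
$$\operatorname{tr}Z=0,\qquad\|Z\|_F^2=6r+4r^2/k,\qquad\langle J,Z\rangle=6r-o(1).$$
For a large fixed $k$, (15) is negative. Along the curve, the nuclear norm changes by only $O(v^2)$.

**Part 3.** For large outliers, (11) shows that the left side of (15) equals $f(X^\star+Z)-f(X^\star)$. For fixed $\ell>0$, we get
$$f(\ell\Pi_{r'})-f(X^\star)=\omega(\psi(\ell)+o(1)),\qquad\psi(\ell)=\sqrt{\gamma(\ell^2r'+\|X^\star\|_F^2)}-2\ell r'.$$
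If $\gamma<4r'$, then $\psi(\ell)\to-\infty$ as $\ell\to\infty$. On the other hand, any feasible $X$ with error at most $\tau$ satisfies
$$f(X)-f(X^\star)\ge-\langle W,X-X^\star\rangle\ge-3\omega\tau\sqrt{r+r'}.$$
Such an $X$ is therefore not a global minimizer.

**Part 4.** Let $X\succeq0$ have rank at most $r$ and error $\sqrt{5r}$. Lemma 1 gives $X^\star+J\preceq2I$, so
$$5r-2\langle J,X\rangle=\|X\|_F^2-2\langle X^\star+J,X\rangle+r\ge\|X\|_F^2-4\operatorname{tr}X+r\ge-3r.$$
Thus $\langle J,X\rangle\le4r$. For large outliers, $\varphi=(\sqrt\gamma+o(1))\omega$ on bounded intervals. By (3), uniformly over such $X$,
$$f(X)-f(X^\star)\ge\omega\big(\sqrt{5r\gamma}-4r-o(1)\big)=\omega(\psi(2)-o(1)).$$

Now $\psi'(2)=2\sqrt{\gamma r/5}-2r<0$. So for some fixed $\ell>2$, the matrix $\ell\Pi_r$ has error above $\sqrt{5r}$ and a smaller loss than every feasible point with error exactly $\sqrt{5r}$. By coercivity, $f$ attains its minimum over the feasible points with error at least $\sqrt{5r}$. That minimum is attained where the error is strictly larger, so it is a local minimum of (1). $\square$

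## B Proof of Shifted Sign-RIP

Write
$$g(\Delta):=f(X^\star+\Delta)-f(X^\star)+\langle W,\Delta\rangle=\frac1m\sum_ig_i(\langle A_i,\Delta\rangle).$$
Here $g_i(z)=|z|$ if $s_i=0$, and $g_i(z)=2(\mathrm{Sign}(s_i)z-|s_i|)_+$ otherwise. The function $g$ is convex, and by (12) it is $4$-Lipschitz in the nuclear norm. Differentiating in $\tau$ shows that $\mathbb Eg(\Delta)=\Phi(\tau):=\int_0^\tau\varphi$. Put $\epsilon=q^{1/5}$.

**Regularity of $\varphi$.** With $v_i=s_i^2/\tau^2$, we have $\tau\varphi'(\tau)=\sqrt{2/\pi}\,m^{-1}\sum_iv_ie^{-v_i/2}$. Each summand with $v_i>4\log(1/q)$ is at most $Cq$. Together with (2), this gives
$$0\le\tau\varphi'(\tau)\le C\log(1/q)\,\varphi(\tau).\tag{16}$$

**Concentration at one point.** For a standard Gaussian $z$ and $j\ge2$, shifting the Gaussian density gives
$$\mathbb E\,g_i(\tau z)^j\le(2\tau)^je^{-s_i^2/2\tau^2}\,\mathbb E|z|^j.$$
Bernstein's inequality therefore applies with variance factor $C\tau^2m\varphi(\tau)$ and scale $2\tau$. Since $m\varphi(\tau)\gtrsim d/q$, it yields
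$$\mathbb P\Big(|g(\Delta)-\Phi(\tau)|>\tfrac12\epsilon^2\tau\varphi(\tau)\Big)\le2e^{-c\epsilon^4m\varphi(\tau)}\le2e^{-cdq^{-1/5}}.$$

**Uniformity.** The symmetric matrices of unit Frobenius norm and rank at most $k+1$ have a $q^2$-net of size $\exp(O_k(d\log(1/q)))$ [13]. Multiply this net by the radii $(1+q^2)^j$ in $[e^{-d}/4,4d]$. The logarithm of the total size is $o(dq^{-1/5})$, so the bound above holds w.h.p. at every resulting point.

Now let $\tau\in[e^{-d}/2,2d]$, and let $\Delta$ lie within nuclear distance $2q^2\tau$ of a matrix of rank at most $k+1$. Then $\Delta$ is within nuclear distance $O_k(q^2\tau)$ of a net point. Moving to that point changes $g$ and $\Phi$ by $O_k(q^2\tau)=o(\epsilon^2\tau\varphi(\tau))$. By (16), it changes $\varphi$ by a factor $1+o(1)$. This proves (3) on this slightly larger class.

**Sub-gradients.** We have $Q+W\in\partial g(\Delta)$. Let $Z=\pm ww^\top$ for a unit vector $w$. Convexity and (3) give
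$$\epsilon\tau\langle Q+W,Z\rangle\le g(\Delta+\epsilon\tau Z)-g(\Delta)\le\Phi(\|\Delta+\epsilon\tau Z\|_F)-\Phi(\tau)+C\epsilon^2\tau\varphi(\tau).$$
Moreover, $\|\Delta+\epsilon\tau Z\|_F=\tau+\epsilon\langle\Delta,Z\rangle+O(\epsilon^2\tau)$. By (16), the right side above is at most
$$\epsilon\varphi(\tau)\langle\Delta,Z\rangle+C\epsilon^2\log(1/q)\,\tau\varphi(\tau).$$
Dividing by $\epsilon\tau$ and maximizing over $Z$ proves (4). $\square$

## C Proofs of the Limiting Dynamics

### C.1 Proof of Lemma 1

The matrix $\sqrt d\,W/\omega$ is a GOE matrix with off-diagonal variance one. By [14, Theorem 2.3 and equation (2.3)], an orthogonal change of basis fixing the first $r$ vectors makes it $(2r+1)$-diagonal. Entry $(j+r,j)$ then has the $\chi_{d-j-r+1}$ distribution, and the entries inside the band are centered Gaussians of variance at most two.

Replace each $\chi_n$ entry by $\sqrt n$ and each Gaussian entry by zero. After division by $\sqrt d$, this changes the matrix by $O(r\sqrt{\log d/d})$ w.h.p. What remains is a union of $r$ paths. Raising the first $K+1$ weights of each path to one costs $o(1)$.

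For the eigenvalue bound, let $\xi>0$. On path $i$, the matrix $X^\star+\xi J$ has nonnegative entries. It maps the positive vector $((\xi/\sigma_i)^k)_{k\ge0}$ to a vector that is entrywise at most $\sigma_i+\xi^2/\sigma_i$ times as large. This bounds its spectral radius. $\square$

### C.2 Proof of Lemma 2

**Part 1.** Regard $\sigma+\xi h_1$ as a given coefficient. Then (8) is a linear system with nonnegative off-diagonal coefficients and a nonnegative source, so $h\ge0$ is preserved. Put $w_k=\theta h_k-h_{k+1}$, so that $w_K=\theta h_K\ge0$. Substitution gives
$$\dot w_0=(\theta\sigma-\xi)+\xi w_1-(\sigma+\xi h_1)w_0,$$
$$\dot w_k=\xi(w_{k-1}+w_{k+1})-(\sigma+\xi h_1)w_k,\qquad1\le k<K.$$
This system has the same sign structure, so $w\ge0$ is preserved.

**Part 2.** Put $x_0=0$ and $z_j=x_j-x_{j-1}$ for $1\le j\le K$. All weights lie in $[0,1]$ and the first ones equal one, so
$$2\|x\|^2-x^\top J_\perp x\ge\|z\|^2.$$
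Summation by parts gives $\langle h,x\rangle=\sum_ja_jz_j$, where $a_j=\sum_{k\ge j}h_k\in[0,\theta^j/(1-\theta)]$. We have
$$\sum_{j\ge2}a_j^2\le\frac{\theta^4}{(1-\theta)^2(1-\theta^2)}<1.$$
Since $x_1=z_1$ and $a_1\ge0$, it follows that $-x_1\langle h,x\rangle\le|z_1|\,\|z\|\le\|z\|^2$.

**Part 3.** By (8), $\dot h_1\ge\frac23\xi-\sigma h_1$. It suffices to bound
$$\sigma+\xi h_1-2\xi+\tfrac1{\sqrt3}\big(\tfrac23\xi-\sigma h_1\big)$$
from below. This expression is affine in $\xi\in[0,\sigma/\sqrt3]$. At $\xi=0$ it is at least $2\sigma/3$. At $\xi=\sigma/\sqrt3$ it equals $(\frac{11}9-\frac2{\sqrt3})\sigma>\sigma/15$. $\square$

### C.3 Proof of Proposition 1

**Block equations.** Differentiating (6) along (7) gives
$$\dot P=(N_{11}+N_{12}H)P+P(N_{11}+N_{12}H)^\top,$$
$$\dot H=N_{21}+N_{22}H-HN_{11}-HN_{12}H+RN_{21}P^{-1},$$
$$\dot R=(N_{22}-HN_{12})R+R(N_{22}-HN_{12})^\top.$$
Let $Y=P^{-1}$. While $H$ is bounded, substituting $N$ yields
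$$\dot H=\xi(b+J_\perp H-Hb^\top H)-H\Sigma+O(\delta+\|R\|+\|R\|\|Y\|),\tag{17}$$
$$\dot R=\mathcal BR+R\mathcal B^\top,\qquad\mathcal B=\xi(J_\perp-Hb^\top)-R+O(\delta),\tag{18}$$
$$\dot Y=2(I+H^\top H)-Y\mathcal G-\mathcal G^\top Y,\qquad\mathcal G=\Sigma+\xi b^\top H+O(\delta).\tag{19}$$

**Reference trajectory.** Let the $i$th column $h^{(i)}$ of $\bar H$ solve (8) on path $i$ with $\sigma=\sigma_i$, starting from $\bar H(0)=H^{\xi_0}$. By Lemma 2, it stays in $\mathcal C_{1/\sqrt3}$. Thus $\bar H$ solves (17) with the error term replaced by $O(3^{-K/2})=o(1)$. Define
$$\Gamma=\operatorname{diag}(\sigma_i+\xi h_1^{(i)}),\qquad\Omega=\operatorname{diag}\big(e^{-h_1^{(i)}/\sqrt3}\big).$$
Both $\Omega$ and $\Omega^{-1}$ are bounded. Parts 2 and 3 of Lemma 2 give
$$x^\top(J_\perp-\bar Hb^\top)x\le2\|x\|^2\ \text{ for all }x,\qquad\Gamma-\dot\Omega\Omega^{-1}\succeq(2\xi+c_0)I.\tag{20}$$

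Let $n_i=1+\|h^{(i)}\|^2\le3/2$. Let $\nu_i$ be the Rayleigh quotient of $X^\star+\xi J$ at the vector $(1,h^{(i)})$. Nonnegativity of this vector and Lemma 1 give
$$\sigma_i/n_i\le\nu_i\le\sigma_i+\xi^2/\sigma_i.\tag{21}$$
Define $x_i$ by $\frac d{du}(1/x_i)=2-2\nu_i/x_i$ and $x_i(0)=\sigma_i$. Then (21) implies
$$\tfrac23\sigma_i\le x_i\le\tfrac43\sigma_i\le2\sigma_i/n_i.\tag{22}$$
Equation (8) gives $\dot n_i=2n_i(\nu_i-\Gamma_{ii})$. Consequently $\bar Y=\operatorname{diag}(n_i/x_i)$ solves (19) with $(H,\mathcal G)$ replaced by $(\bar H,\Gamma)$.

**Tracking the reference.** Put $D=H-\bar H$. We work up to the earlier of $u_*+c_1\Lambda$ and the first time that $\|D\|=\sqrt\delta$. By (18) and (20), for small $\delta$,
$$\|R(u)\|\le\delta\exp\Big(-\Lambda+\int_0^u(4\xi+c_0/2)\Big).\tag{23}$$
The right side is increasing in $u$. Since $4\xi+c_0\le3\sigma_r$, we have $u_*\ge\Lambda/(3\sigma_r)$. The exponent at $u_*+c_1\Lambda$ is therefore at most $-\Lambda/90+3\sigma_rc_1\Lambda=-c_1\Lambda$. This gives the bound in part 1, and also $\|R\|_*\le\delta$.

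Next, conjugate the homogeneous part of (19) by $\Omega$ and use (20). Its solution operator from time $u'$ to time $u$ has norm at most $C\exp(-\int_{u'}^u(4\xi+c_0))$. This operator is a congruence, so it preserves positive semidefiniteness. We have $Y(0)\succeq\bar Y(0)$, and $Y-\bar Y$ solves the homogeneous equation up to a forcing term $O(\delta+\|D\|)$. Hence
$$Y=\bar Y+Y_++O\big(\delta+\sup_{[0,u]}\|D\|\big),\qquad0\preceq Y_+\preceq C\exp\Big(\Lambda-\int_0^u(4\xi+c_0)\Big)I.\tag{24}$$
In particular, $P$ remains invertible. Multiplying (23) and (24) gives $\|R\|\|Y\|\le C\delta$.

Subtracting the equation for $\bar H$ from (17), we obtain
$$\dot D=\xi(J_\perp-\bar Hb^\top)D-D\Gamma+O(\delta+\|D\|^2).$$
By (20),
$$\frac d{du}\|D\Omega\|_F\le-c_0\|D\Omega\|_F+C\delta.$$
Thus $\|D\|\le C\delta<\sqrt\delta$. All the estimates therefore hold up to time $u_*+c_1\Lambda$, and the error term in (24) is $O(\delta)$. This proves part 1.

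**Bounding the error at all times.** Let $\mathsf n=\operatorname{diag}(n_i)$ and $Z=\mathsf n^{1/2}P\mathsf n^{1/2}$. By (24) and (22),
$$0\preceq Z\preceq\operatorname{diag}(x_i)+C\delta I\preceq2\Sigma\mathsf n^{-1}+C\delta I.$$
Since $I+H^\top H=\mathsf n+O(\delta)$, (6) gives
$$\|X-X^\star\|_F^2=\|\Sigma\|_F^2-2\langle\Sigma\mathsf n^{-1},Z\rangle+\|Z\|_F^2+O(\delta).\tag{25}$$
The upper bound on $Z$ implies $\|Z\|_F^2\le2\langle\Sigma\mathsf n^{-1},Z\rangle+C\delta$. This proves part 2.

**Bounding the error after $u_*$.** Fix $i$ and put $\theta=\xi'/\sigma_i$. Let $\tilde h$ solve (8) with $\tilde h(u')=0$. By Lemma 2, it stays in $\mathcal C_\theta$ on $[u',u]$. The difference $z=\tilde h-h^{(i)}$ satisfies
$$\tfrac12\tfrac d{du}\|z\|^2=\xi\big(z^\top J_\perp z-z_1\langle\tilde h,z\rangle\big)-\Gamma_{ii}\|z\|^2\le(2\xi-\Gamma_{ii})\|z\|^2.$$
By (20), $\|z(u)\|\le Ce^{-c_0(u-u')}$.

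The following statements hold up to errors $Ce^{-c(u-u')}$. First, $1/n_i\ge1-\theta^2$. Then (21) and the linear equation for $1/x_i$ give
$$\sigma_i(1-\theta^2)\le x_i\le\sigma_i(1+\theta^2).$$
Finally, $u'\ge u_*$ and (24) give $Z=\operatorname{diag}(x_i)+O(\delta)$. The contribution of index $i$ to (25) is therefore at most
$$\sigma_i^2-2\sigma_i(1-\theta^2)x_i+x_i^2\le\sigma_i^2(2\theta^2+3\theta^4),$$
up to the same errors. Summing over $i$ proves part 3. $\square$

## D Proof of the Local Direction Bound

We prove Proposition 2. Let $D=U-U^\star$ and $e=\|D\|_F$. Write $U^\star=\binom{\Sigma^{1/2}}{0}O^\top$, where $O\in\mathbb R^{r'\times r}$ has orthonormal columns. Since $U^\star$ is a nearest true factor, $U^{\star\top}D$ is symmetric. It follows that
$$D_\perp:=D(I-OO^\top)=U(I-OO^\top)$$
vanishes in its first $r$ rows.

**The residual is negligible.** Suppose that $D_\perp\ne0$, and let $w$ be its top right singular vector. Take $\varrho\le\sqrt{\sigma_r}/2$. For $x\in\mathbb R^r$ and $v\in\mathbb R$,
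$$\|U(Ox+vw)\|\ge\big(\sigma_r\|x\|^2+v^2\|D_\perp\|^2\big)^{1/2}-\varrho\|x\|\ge\tfrac12\|D_\perp\|\big(\|x\|^2+v^2\big)^{1/2}.$$
Hence $\|D_\perp\|\le2\sigma_{r+1}(U)$. This gives $\|D_\perp\|_F\le e/2$, and therefore $\|DO\|_F\ge e/2$.

**The tangent part dominates.** Put $L=U^\star D^\top+DU^{\star\top}$, so that $\Delta=UU^\top-X^\star=L+DD^\top$. By the symmetry of $U^{\star\top}D$,
$$\|L\|_F^2\ge2\|DU^{\star\top}\|_F^2\ge\sigma_re^2/2.$$
For small $\varrho$, both $\|L\|_F$ and $\tau=\|\Delta\|_F$ are therefore of order $e$. Also, $\Delta$ is within nuclear distance $d\,\sigma_{r+1}(U)^2\le q^2\tau$ of a matrix of rank at most $2r$. So (4) applies, and
$$\frac Q{\varphi(\tau)}=\frac\Delta\tau-\frac\omega{\varphi(\tau)}J+o(1),\qquad\|Q\|\le C\varphi(\tau).$$

The matrix $L$ has rank at most $2r$, and its lower right block is zero. Thus $\langle J,L\rangle\le\sqrt{2r}\,\|L\|_F$. Moreover, $\langle\Delta/\tau,L\rangle\ge\|L\|_F-2e^2$. Using (2), we conclude that
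$$\langle QU,D\rangle=\tfrac12\langle Q,L\rangle+\langle Q,DD^\top\rangle\ge\varphi(\tau)\Big[\tfrac12\Big(1-\sqrt{2r/\gamma}-o(1)\Big)\|L\|_F-Ce^2\Big].$$
Since $\gamma>2r$, the right side is at least $c\varphi(\tau)e$ for small $\varrho$. Hence $Q\ne0$ and $\langle QU,D\rangle\ge\mu\|Q\|e$. $\square$
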